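\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cU}{\mathcal{U}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\D}{\mathbb{D}}
\renewcommand*{\P}{\mathbb{P}}
\newcommand*{\1}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{The number of surviving companies in a model with many correlated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ companies which start with unit endowment, are driven by Brownian motions with pairwise correlation $\rho$, and divide a unit drift into nonnegative shares. For $\rho=0$ this is Aldous' Up the River problem, in which a number of order $\sqrt K$ can be kept solvent forever. We show that every positive correlation breaks the square root law. For $0<\rho<1$ the maximal expected number of survivors is of exact order $K^{\theta(\rho)}$, where $\theta(\rho)\in(0,\frac12)$ solves a Lundberg type equation, and pushing the poorest solvent company attains this order. We prove that $\theta(\rho)=\frac12-\frac{\rho}{4\pi}+O(\rho^2)$ as $\rho\to0$ and $\theta(\rho)\sim(1-\rho)^{1/3}$ as $\rho\to1$. The typical number of survivors is a strictly smaller power of $K$, which we also identify. For $\rho=1$ the maximal expected number is of order $\log K$.
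\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{9.5cm}}
{\itshape 2020 MSC} & Primary 93E20, 60K35, Secondary 60J65, 91G05.\\
{\itshape Keywords} & Ruin probabilities, Collaboration, Correlated Brownian motions, Up the River problem, Persistence exponents.
\end{tabular}
\end{center}

\section*{Introduction}

We consider a pool of $K$ insurance companies whose endowments are Brownian motions with a common pairwise correlation $\rho$. Each company starts at $1$ and is ruined when it reaches $0$. The pool has a total drift of $1$, which it may divide into nonnegative shares at every point in time. We ask how many companies can be kept solvent forever when $K$ is large, and whether the push-bottom strategy, which gives the whole drift to the poorest solvent company, is still a good rule.

The answer is governed by the probability $p_t$ that an unsupported company is solvent at time $t$, given the noise that all companies have in common. For $0<\rho<1$ and $0<a\le1$ we show that $\E[p_t^a]$ is of exact order $t^{-\Lambda(a)}$, and that the equation
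\[
2\Lambda(\theta)=1-\theta
\]
has a unique solution $\theta=\theta(\rho)$. Our main result, Theorem \ref{thm:main}, states that
\[
cK^{\theta}\ \le\ \E[\text{survivors under push-bottom}]\ \le\ \sup_{\text{strategies}}\E[\text{survivors}]\ \le\ CK^{\theta},
\]
with positive constants depending only on $\rho$. The upper bound even holds for a pool that knows the future. The exponent is strictly less than $\frac12$. It equals $\frac12-\frac\rho{4\pi}+O(\rho^2)$ for small $\rho$ and is asymptotic to $(1-\rho)^{1/3}$ as $\rho\to1$. Moreover, the expectation is produced by rare scenarios: with probability tending to one, push-bottom saves $K^{\alpha+o(1)}$ companies for some $\alpha<\theta$, and no strategy improves on this exponent. We do not obtain a closed formula for $\theta$, and we do not determine the constants in front of $K^\theta$.

The proof rests on the following observation. Up to time $n^2$, any strategy gives substantial help to at most $11n$ companies, and the help received by all the others can be absorbed into a shift of the common noise with bounded energy. So the number of survivors is decided at the time when $Kp_{n^2}$ falls below $n$. We analyze this time by a change of measure modeled on the Cram\'er--Lundberg estimate.

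The control problem goes back to McKean and Shepp \cite{MS}, who considered two independent companies. Grandits \cite{G} treated the case in which each company keeps a minimal drift. Correlation was introduced by Grandits and Klein \cite{GK}. They proved that for two companies push-bottom maximizes the joint survival probability for every $\rho\in[-1,1]$, and they computed this probability for $\rho=1$. In their setting the correlation leaves the optimal strategy unchanged, and the present paper shows what it does to a large pool.

For many independent companies the question is the Up the River problem of Aldous \cite{A}. Tang and Tsai \cite{TT} proved his conjecture that push-bottom is asymptotically optimal and saves about $\frac4{\sqrt\pi}\sqrt K$ companies. Bayraktar, Guo, Tang and Zhang \cite{BGTZ} obtained the order $\sqrt K$ in the critical case of a model with default contagion. Large absorbed systems with common noise have been studied through their mean field limits, see Hambly and Ledger \cite{HL}. These limits concern bounded time intervals, on which a positive fraction of the companies is solvent. We know of no earlier result on the Up the River problem with correlation.

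Mallein and Mi{\l}o\'s \cite{MM} showed that $p_t=t^{-\gamma+o(1)}$ almost surely, with $\gamma>\frac12$. We use their theorem for the typical number of survivors, where it gives $\alpha=1/(1+2\gamma)$. Like them, we rely on the FKG inequality and on log-concavity. The link between the concave majorant and the least energy needed to stay above a Brownian path, which enters for $\rho$ close to $1$, appears in Lifshits and Nikitin \cite{LN}.

\medskip
Section \ref{sec:model} contains the model. In Section \ref{sec:p} we estimate the moments of $p_t$ and define $\theta$. The order of the value function is derived in Section \ref{sec:value} and the typical number of survivors in Section \ref{sec:typ}. Section \ref{sec:rho} describes how $\theta$ depends on $\rho$, and Section \ref{sec:one} deals with $\rho=1$.

\section{Model}\label{sec:model}

Let $B,W^1,\dots,W^K$ be independent standard Brownian motions with filtration $(\cF_t)$. The endowment of company $i$ is
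\[
X^{i,u}_t=S^i_t+\int_0^tu^i_s\,ds,\qquad S^i_t=1+\sqrt\rho\,B_t+\sqrt{1-\rho}\,W^i_t .
\]
The set $\cU$ of admissible controls consists of the progressively measurable processes $u$ with $u^i_s\ge0$ and $\sum_iu^i_s\le1$. For $K=2$ this corresponds to $\bar\mu=1$ and $\delta=0$ in \cite{GK}. Put
\[
\tau^u_i=\inf\{t\colon X^{i,u}_t\le0\},\qquad N^u_t=\#\{i\colon\tau_i^u>t\},\qquad N^u=\lim_{t\to\infty}N^u_t .
\]
The value function is
\[
V(K)=\sup_{u\in\cU}\E[N^u].
\]
The superscript $0$ refers to the control $u=0$. Clearly $N^u_t\ge N^0_t$.

Until Section \ref{sec:one} we assume that $0<\rho<1$. The push-bottom strategy gives drift $1$ to the solvent company with the least endowment, with ties broken by the index. We mark it by the superscript $*$. Between two ruin times it defines an equation with bounded measurable drift and constant nondegenerate diffusion matrix, which has a unique strong solution by \cite{V}.

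Write $W=W^1$, $S=S^1$, $\tau=\tau^0_1$ and $\P^B=\P[\,\cdot\mid B]$. For $x>0$ let
\[
p_t(x)=\P^B\big[x+\sqrt\rho\,B_s+\sqrt{1-\rho}\,W_s>0\text{ for all }s\le t\big],\qquad p_t=p_t(1).
\]
By scaling, $p_t(x)$ has the same law as $p_{t/x^2}$. Given $B$, the variable $N^0_t$ is binomial with parameters $K$ and $p_t$. Also $\E[p_t]=\P[\tau>t]\sim\sqrt{2/(\pi t)}$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\rho$ and on fixed auxiliary parameters such as $a$, but not on $K$, on the control or on time. We put $\D=\{1,2,4,\dots\}$. For an absolutely continuous function $g$ on $[0,t]$ with $g(0)=0$ we write $|g|^2=\int_0^tg'(s)^2ds$.

We use the FKG inequality in the form of \cite[Fact 2.1]{MM}: two bounded functionals of a Brownian path that are nondecreasing for the pointwise order are nonnegatively correlated. Note that $p_t$ is a nondecreasing functional of $B$. Some other Gaussian inequalities are quoted for $\R^d$. They carry over to our setting by testing solvency on finite grids and refining the grid, because the grid versions of $\1_{\{\tau>t\}}$ and $p_t$ converge almost surely.

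\section{The Survival Probability Given the Common Noise}\label{sec:p}

\subsection{A Decoupling Inequality}

We measure the size of the common noise on $[0,t]$ by
\[
\xi_t=1+\sup_{0<s\le t}\frac{|B_s|}{s^{1/3}t^{1/6}} .
\]
We claim that for all $\lambda>0$ and $b>1$ there is a constant $C$ such that, for every $t>0$ and every nonnegative, nonincreasing, adapted process $Y$,
\begin{equation}\label{dec}
\E\big[e^{\lambda\xi_t}Y_t\big]\le C\sum_{j\ge0}b^{-j}\,\E\big[Y_{4^{-j}t}\big].
\end{equation}
To see this, let
\[
\zeta_j=\frac{2^j}{\sqrt t}\,\sup\big\{|B_s-B_{4^{-j}t}|\colon 4^{-j}t\le s\le4^{1-j}t\big\},\qquad j\ge1 .
\]
Then $\zeta_j$ is independent of $\cF_{4^{-j}t}$ and $\P[\zeta_j>y]\le4e^{-y^2/6}$. For $s\in[4^{-i}t,4^{1-i}t]$ we have $|B_s|\le\sqrt t\sum_{j\ge i}2^{-j}\zeta_j$ and $s^{1/3}t^{1/6}\ge2^{-2i/3}\sqrt t$. Hence
\[
\xi_t-1\le\sum_{j\ge1}2^{-j/3}\zeta_j\le9\sup_{j\ge1}2^{-j/6}\zeta_j,
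\]
and so
\[
e^{\lambda\xi_t}Y_t\le e^{10\lambda}Y_t+\sum_{j\ge1}e^{\lambda+9\lambda\zeta_j}\1_{\{\zeta_j>2^{j/6}\}}\,Y_{4^{-j}t}.
\]
By independence and the Cauchy--Schwarz inequality, the $j$-th summand has expectation at most $C\exp(-2^{j/3}/12)\,\E[Y_{4^{-j}t}]$. This proves \eqref{dec}.

\subsection{Fractional Moments}

Fix $a\in(0,1]$ and let $m(t)=m_a(t)=\E[p_t^a]$. We show that $m$ is multiplicative up to constants. For fixed $t$, denote by $\tilde p$ the analogue of $p$ for the path $B_{t+\cdot}-B_t$. It is independent of $\cF_t$.

We begin with the lower bound. Put $\kappa=\P[\sqrt{1-\rho}\,W_1\ge1]$. The FKG inequality for $W$ gives
\begin{equation}\label{phat}
\hat p_t:=\P^B\big[\tau>t,\ S_t\ge\sqrt t\,\big]\ge\kappa\,p_t\1_{\{B_t\ge0\}} .
\end{equation}
For $T\ge t$ the Markov property yields $p_T\ge\hat p_t\,\tilde p_T(\sqrt t)$, and therefore
\begin{equation}\label{condlow}
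\E[p_T^a\mid\cF_t]\ge\kappa^a\,p_t^a\,\1_{\{B_t\ge0\}}\,m(T/t).
\end{equation}
The FKG inequality for $B$ shows that $\E[p_t^a;B_t\ge0]\ge m(t)/2$. Thus $m(ts)\ge c\,m(t)m(s)$ for $t>0$ and $s\ge1$. Taking $s=4$ and iterating, we get
\begin{equation}\label{doubling}
m(t/y^2)\le Cy^C\,m(t),\qquad t>0,\ y\ge1 .
\end{equation}

For the upper bound we need to know that a solvent company is not too rich. We claim that
\begin{equation}\label{rich}
\P^B\big[\tau>t,\ S_t>(k+2)\xi_t\sqrt t\,\big]\le2e^{-k^2/2}p_t,\qquad t\ge1,\ k\ge0 .
\end{equation}
Fix $B$ and recall that $|B_s|\le(\xi_t-1)\sqrt t$ on $[0,t]$. Let $\sigma$ be the time at which $\sqrt{1-\rho}\,W$ reaches $\xi_t\sqrt t$, and let $P=\P^B[\sigma\le t,\ \tau>\sigma]$. On the event in \eqref{rich} we have $\sigma\le t$, and after $\sigma$ the process $\sqrt{1-\rho}\,W$ rises by more than $k\sqrt t$ within time $t$. So the left-hand side is at most $e^{-k^2/2}P$. On the other hand, if this process does not fall by $\sqrt t$ during $[\sigma,\sigma+t]$, then $S>0$ on $[\sigma,t]$. Hence $p_t\ge P/2$, and \eqref{rich} follows.

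Now let $t\ge1$ and $T\ge2t$. Decomposing according to the value of $S_t$ gives
\[
p_T\le p_t\,\tilde p_{T/2}\big(2\xi_t\sqrt t\,\big)+2p_t\sum_{k\ge0}e^{-k^2/2}\,\tilde p_{T/2}\big((k+3)\xi_t\sqrt t\,\big).
\]
Since $x\mapsto x^a$ is subadditive, scaling and \eqref{doubling} lead to
\begin{equation}\label{condup}
\E[p_T^a\mid\cF_t]\le C\,\xi_t^C\,p_t^a\,m(T/t).
\end{equation}
Apply \eqref{dec} with $Y=p^a$ and with $b$ large, and use \eqref{doubling} again. This gives $\E[\xi_t^Cp_t^a]\le Cm(t)$. Hence $m(ts)\le Cm(t)m(s)$ for $t\ge1$ and $s\ge2$. For $s\in[1,2]$ the same bound follows from the monotonicity of $m$.

We have shown that $cm$ is supermultiplicative and $Cm$ is submultiplicative on $[1,\infty)$. By Fekete's lemma, $\Lambda(a)=-\lim_{t\to\infty}\log m(t)/\log t$ exists and $cm(t)\le t^{-\Lambda(a)}\le Cm(t)$ for $t\ge1$.

The function $\Lambda$ is nondecreasing, and it is concave by H\"older's inequality. From $\E[p_t]\le m(t)\le\E[p_t]^a$ we get $a/2\le\Lambda(a)\le1/2$. Borell's reverse hypercontractive inequality \cite{Bo} states that
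\[
\E\big[\E[f(X)\mid X']^a\big]^{1/a}\ge\E[f(X)^{a'}]^{1/a'},\qquad a'=1-\rho(1-a),
\]
for $f\ge0$ and jointly Gaussian standard vectors $X,X'$ with cross-covariance matrix $\sqrt\rho\,\mathrm{Id}$. Applied to $S-1$, $B$ and $f=\1_{\{\tau>t\}}$, it yields $\Lambda(a)\le a/(2a')$. In particular $\Lambda(0+)=0$. So the function $2\Lambda(a)+a-1$ is continuous and strictly increasing on $(0,1)$, negative near $0$ and nonnegative at $\frac12$. Altogether we have the following result.

\begin{theo}\label{thm:mom}
Let $0<\rho<1$. There is a concave nondecreasing function $\Lambda=\Lambda_\rho$ on $(0,1]$ such that, for each $a\in(0,1]$,
\[
c\,t^{-\Lambda(a)}\le\E[p_t^a]\le C\,t^{-\Lambda(a)},\quad t\ge1,\qquad\text{and}\qquad\frac a2\le\Lambda(a)\le\frac a{2(1-\rho+\rho a)} .
\]
The equation $2\Lambda(\theta)=1-\theta$ has a unique solution $\theta=\theta(\rho)$ in $(0,1]$, and $\theta\le\frac12$.
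\end{theo}

\subsection{A Renewal Estimate}

In this subsection $a=\theta$ and $\Lambda=\Lambda(\theta)$. For $L>0$ define
\[
R_n=\frac{L\,p_{n^2}}n,\qquad\Sigma(L)=\sum_{n\in\D}n\,\P[R_n\ge1].
\]
We prove that there is a constant $L_0$ with
\begin{equation}\label{renewal}
\Sigma(L)\le CL^\theta\quad\text{for all }L>0,\qquad\qquad\Sigma(L)\ge cL^\theta\quad\text{for }L\ge L_0 .
\end{equation}
Markov's inequality bounds each summand by $CL^\theta$, so the point is to avoid an additional factor $\log L$. We may assume that $L\ge1$, since otherwise $\Sigma(L)=0$. Put $T=8L^2$ and note that $R_n<1$ for $n>L$. The choice of $\theta$ gives the identity
\begin{equation}\label{ident}
nR_n^\theta=L^\theta n^{2\Lambda}p_{n^2}^\theta .
\end{equation}

For the upper bound let $n\le L$. The FKG inequality shows that $\P[R_n\ge1]\le2\,\P[R_n\ge1,\,B_{n^2}\ge0]$. By \eqref{ident}, \eqref{condlow} and Theorem \ref{thm:mom},
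\[
n\,\P[R_n\ge1,\,B_{n^2}\ge0]\le CL^\theta T^\Lambda\,\E\big[p_T^\theta R_n^{-\theta};\,R_n\ge1\big].
\]
Since $R_{2n}\le R_n/2$, the sum $\sum_nR_n^{-\theta}\1_{\{R_n\ge1\}}$ is at most $1/(1-2^{-\theta})$. Hence $\Sigma(L)\le CL^\theta T^\Lambda m(T)\le CL^\theta$.

For the lower bound let $\bar n$ be the first $n\in\D$ with $R_n<1$. Then $2\bar n^2\le T$ and $\{\bar n=n\}\in\cF_{n^2}$. By Theorem \ref{thm:mom}, \eqref{condup} and \eqref{ident},
\[
cL^\theta\le L^\theta T^\Lambda\,\E[p_T^\theta]\le C\sum_{n\in\D}n\,\E\big[\xi_{n^2}^CR_n^\theta;\,\bar n=n\big]\le C\sum_{n\in\D}n\,\E\big[\xi_{n^2}^C;\,\bar n=n\big].
\]
The term with $n=1$ is bounded by a constant. For $n\ge2$, the event $\{\bar n=n\}$ is contained in $\{Lp_{n^2/4}\ge n/2\}$. We apply \eqref{dec} with $b=4$ to $Y_s=\1_{\{Lp_{s/4}\ge n/2\}}$ and obtain
\[
\E\big[\xi_{n^2}^C;\,\bar n=n\big]\le C\sum_{j\ge0}4^{-j}\,\P\big[R_{2^{-j-1}n}\ge1\big].
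\]
The powers of two that are less than $1$ add up to $1$, so $\sum_{n\in\D}n\,\P[R_{2^{-j-1}n}\ge1]\le2^{j+1}(1+\Sigma(L))$. Therefore $cL^\theta\le C(1+\Sigma(L))$, which completes the proof of \eqref{renewal}.

\section{The Order of the Value Function}\label{sec:value}

\subsection{Arbitrary Strategies}

Let $u$ be any control and put $A^i_s=\int_0^su^i_r\,dr$. We only use that the $A^i$ are nonnegative and nondecreasing with $\sum_iA^i_s\le s$. Fix a real number $n>0$ and let
\[
t=n^2,\qquad f(s)=s^{3/4}t^{-1/4}.
\]
Call company $i$ favored if $A^i_s>f(s)$ for some $s\le t$. If this happens for some $s\in(2^{-j-1}t,2^{-j}t]$, then $A^i_{2^{-j}t}>f(2^{-j-1}t)$. So the number of favored companies is at most
\[
\sum_{j\ge0}\frac{2^{-j}t}{f(2^{-j-1}t)}=2^{3/4}n\sum_{j\ge0}2^{-j/4}\le11n .
\]
Every other company that is solvent at time $t$ satisfies $S^i+f>0$ on $[0,t]$. Hence $N^u_t-11n$ is at most the value that $N^0_t$ takes when $B$ is replaced by $B+f/\sqrt\rho$. The Cameron--Martin density of this shift is at most $\exp\big(\rho^{-1/2}\int_0^tf'\,dB\big)$, and integration by parts gives
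\[
\int_0^tf'\,dB=\frac{3B_t}{4\sqrt t}+\frac3{16}\,t^{-1/4}\int_0^ts^{-5/4}B_s\,ds\le3\xi_t .
\]
Thus, for every control and every $y>0$,
\begin{equation}\label{compare}
\P\big[N^u_{n^2}\ge11n+y\big]\le\E\big[e^{3\xi_{n^2}/\sqrt\rho};\,N^0_{n^2}\ge y\big].
\end{equation}

Let $M\ge1$. By Markov's inequality, $\P^B[N^0_{n^2}\ge Mn]\le\min\{1,R_n\}$, where $R_n$ is formed with $L=K/M$. Since $\min\{1,R\}\le\sum_{l\ge0}2^{1-l}\1_{\{2^lR\ge1\}}$ and $\theta<1$, the estimate \eqref{renewal} implies
\[
\sum_{n\in\D}n\,\P[N^0_{n^2}\ge Mn]\le\sum_{l\ge0}2^{1-l}\,\Sigma(2^lK/M)\le C(K/M)^\theta .
\]
Next take $y=Mn$ in \eqref{compare} and apply \eqref{dec} with $b=4$ and $Y_s=\1_{\{N^0_s\ge Mn\}}$. This gives
\[
\P\big[N^u_{n^2}\ge(11+M)n\big]\le C\sum_{j\ge0}4^{-j}\,\P\big[N^0_{(2^{-j}n)^2}\ge M2^{-j}n\big].
\]
Summing as at the end of Section \ref{sec:p}, we arrive at
\begin{equation}\label{crowd}
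\sum_{n\in\D}n\,\P\big[N^u_{n^2}\ge(11+M)n\big]\le C\big(1+(K/M)^\theta\big),
\end{equation}
where $C$ does not depend on $M$. Finally, $N^u\le12+12\sum_{n\in\D}n\1_{\{N^u\ge12n\}}$ and $N^u\le N^u_{n^2}$. So the case $M=1$ yields $V(K)\le CK^\theta$.

\subsection{The Push-Bottom Strategy}

We first examine push-bottom after a time $t$ at which at most $k$ companies are solvent, where $k\ge1$ is a real number. On the event $\{N^*_t\le k\}$ define, for $s\ge t$,
\[
U_s=\sum_{i\colon\tau^*_i>s}\exp\big(-X^{i,*}_s/k\big),\qquad Z_s=\sum_{i\colon\tau^*_i>t}\exp\big(-X^{i,*}_{s\wedge\tau_i^*}/k\big)=U_s+N^*_t-N^*_s .
\]
The poorest solvent company contributes at least $U_s/k$ to $U_s$. By It\^o's formula, the drift of the bounded process $Z$ is therefore at most
\[
\frac{U_s}{2k^2}-\frac1k\cdot\frac{U_s}k=-\frac{U_s}{2k^2}.
\]
Hence $Z$ is a supermartingale, and letting $s\to\infty$ gives $\E[N^*_t-N^*\mid\cF_t]\le U_t$. In other words,
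\begin{equation}\label{pb1}
\E[N^*\mid\cF_t]\ge\sum_{i\colon\tau_i^*>t}\big(1-e^{-X^{i,*}_t/k}\big)\qquad\text{on }\{N^*_t\le k\}.
\end{equation}
Since $Z-U$ is nondecreasing, $e^{s/(2k^2)}U_s$ is a supermartingale as well. Together with \eqref{pb1} at time $s$, this shows that
\begin{equation}\label{pb2}
\E[N^*_s-N^*\mid\cF_t]\le k\,e^{-(s-t)/(2k^2)}\qquad\text{on }\{N^*_t\le k\}.
\end{equation}

For $n\in\D$ let $E_n$ be the event that at least $n$ companies satisfy $\tau^0_i>n^2$ and $S^i_{n^2}\ge n$. Given $B$, the number of such companies is binomial with mean $K\hat p_{n^2}$. By Chebyshev's inequality, $\P^B[E_n]\ge\frac12$ whenever $K\hat p_{n^2}\ge8n$. From \eqref{phat} and the FKG inequality we get
\[
\P[E_n]\ge\tfrac12\,\P[\kappa Kp_{n^2}\ge8n,\ B_{n^2}\ge0]\ge\tfrac14\,\P[\kappa Kp_{n^2}\ge8n].
\]
By \eqref{renewal}, $\sum_{n\in\D}n\,\P[E_n]\ge cK^\theta$ for large $K$. In view of \eqref{crowd} we can fix $M_1\ge12$, independent of $K$, such that the events $E_n'=E_n\cap\{N^*_{n^2}\le M_1n\}$ still satisfy
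\[
\sum_{n\in\D}n\,\P[E_n']\ge cK^\theta\qquad\text{for large }K.
\]
On $E_n'$ at least $n$ solvent companies have endowment $X^{i,*}_{n^2}\ge n$. Put $\eta=\frac12(1-e^{-1/M_1})$. Then \eqref{pb1} with $k=M_1n$ gives $\E[N^*\mid\cF_{n^2}]\ge2\eta n$ on $E_n'$. Since $N^*\le M_1n$ on this event, it follows that $\P[N^*\ge\eta n]\ge(\eta/M_1)\,\P[E_n']$. Consequently,
\[
\E[N^*]\ge\frac\eta2\sum_{n\in\D}n\,\P[N^*\ge\eta n]\ge cK^\theta
\]
for large $K$. For the finitely many remaining $K$ it suffices that $\E[N^*]>0$, which is \eqref{pb1} with $t=0$ and $k=K$. We have proved our main result.

\begin{theo}\label{thm:main}
Let $0<\rho<1$ and let $\theta(\rho)$ be as in Theorem \ref{thm:mom}. There are constants $c,C>0$, depending only on $\rho$, such that
\[
cK^{\theta(\rho)}\le\E[N^*]\le V(K)\le CK^{\theta(\rho)}\qquad\text{for all }K\ge1 .
\]
\end{theo}

\begin{remark}
The derivation of \eqref{compare} does not use that $u$ is adapted. So knowledge of the entire future of all Brownian motions increases the value by a bounded factor at most. Whether $\E[N^*]/V(K)\to1$, as it does for $\rho=0$ by \cite{TT}, remains open.
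\end{remark}

\section{The Typical Number of Survivors}\label{sec:typ}

Let $\beta=\sqrt{\rho/(1-\rho)}$. Theorem 1.1 of \cite{MM} provides a constant $\gamma=\gamma(\beta)>\frac12$ such that, for $x>0$,
\[
\frac{-\log\P^B[x+W_s+\beta B_s\ge0\text{ for all }s\le t,\ W_t+\beta B_t>0]}{\log t}\longrightarrow\gamma\qquad\text{in }L^1 .
\]
By the FKG inequality, dropping the condition at time $t$ changes the numerator by at most $-\log\P^B[W_t+\beta B_t>0]$, whose mean is finite and independent of $t$. Hence
\begin{equation}\label{quenched}
-\log p_t/\log t\longrightarrow\gamma\qquad\text{in }L^1 .
\end{equation}

Put $\alpha=1/(1+2\gamma)$, fix a small $\eta>0$ and let $n=K^{\alpha+\eta}$. By \eqref{quenched}, $Kp_{n^2}/n\to0$ in probability, so $\P[N^0_{n^2}\ge n]\to0$. The exponential moments of $\xi_t$ are finite and independent of $t$. Therefore \eqref{compare} and the Cauchy--Schwarz inequality give
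\[
\sup_{u\in\cU}\P[N^u_{n^2}\ge12n]\longrightarrow0 .
\]
Now use \eqref{pb2} with $t=n^2$, $k=12n$ and $s=K^{2\alpha+4\eta}$. It shows that $N^*=N^*_s\ge N^0_s$ with probability tending to one. By \eqref{quenched} again, $Kp_s=K^{\alpha-4\gamma\eta+o(1)}$ in probability. Hence $N^*\ge K^{\alpha-5\gamma\eta}$ with probability tending to one.

It remains to compare $\alpha$, $\theta$ and $\frac12$. For this we prepare two estimates, both of which are used again in Section \ref{sec:rho}.

The first concerns the function $h(s)=\min\{s,\sqrt s\}$, which satisfies $|h|^2=1+\frac14\log t$ on $[0,t]$ for $t\ge1$. Let $A\ge6$. Suppose that $|W|<\frac12$ on $[0,1]$, and that $|W_s-W_{4^j}|\le A2^{j-1}$ on $[4^j,4^{j+1}]$ for all $j\ge0$ with $4^j\le t$. Then $|W|<1+Ah$ on $[0,t]$. These conditions are independent, and therefore
\begin{equation}\label{tube}
\P\big[|W_s|<1+Ah(s)\text{ for all }s\le t\big]\ge c\,t^{-\delta(A)},\qquad\delta(A)=-\log_4\big(1-4e^{-A^2/24}\big),
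\end{equation}
for $t\ge1$, with $c$ depending on $A$.

For the second estimate regard $F=p_t^a$ as a functional of $B$. Let $0<|g|<\infty$ and put
\[
\psi(b)=\log\E[F(B+bg)],\qquad G=\int_0^tg'\,dB .
\]
Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{P}. Hence $F$ is log-concave and $\psi$ is concave. By the Cameron--Martin formula, $\psi$ is smooth and $\psi'(0)=\E[FG]/\E[F]$. For $r\in(0,1)$ and $b\in\R$, H\"older's inequality yields
\begin{align*}
\log\E[F^r]&\le r\log\E\big[Fe^{-(1-r)bG}\big]+(1-r)\log\E\big[e^{rbG}\big]\\
&=r\,\psi\big(-(1-r)b\big)+\tfrac12r(1-r)b^2|g|^2 .
\end{align*}
We bound $\psi$ by its tangent at $0$ and choose $b=\psi'(0)/|g|^2$. The result is
\begin{equation}\label{holder}
\log m_{ra}(t)\le r\log m_a(t)-r(1-r)\,\frac{\psi'(0)^2}{2|g|^2}.
\end{equation}

Now take $g=h$ and fix $b$ so large that $\delta(\sqrt\rho\,b)<\Lambda(a)/2$. Since $p_t^a\ge p_t$ and $S-1$ is a standard Brownian motion, \eqref{tube} gives $\psi(b)\ge-\frac12\Lambda(a)\log t-C$. By concavity, $\psi'(0)\ge(\psi(b)-\psi(0))/b\ge c\log t$ for large $t$. Then \eqref{holder} shows that $\Lambda(ra)>r\Lambda(a)$, so $\Lambda(a)/a$ is strictly decreasing.

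In particular $\Lambda(\frac12)>\frac14$, which means that $\theta<\frac12$. Moreover, Jensen's inequality and \eqref{quenched} imply $\Lambda(a)/a\le\gamma$ for all $a$, and by strict monotonicity this inequality is strict. Thus $1-\theta<2\gamma\theta$, which means that $\alpha<\theta$. We collect these findings.

\begin{theo}\label{thm:typ}
Let $0<\rho<1$ and $\alpha=1/(1+2\gamma)$, with $\gamma$ as in \eqref{quenched}. As $K\to\infty$,
\[
\frac{\log N^*}{\log K}\longrightarrow\alpha\quad\text{in probability},\qquad\sup_{u\in\cU}\P\big[N^u\ge K^{\alpha+\eta}\big]\longrightarrow0\quad\text{for every }\eta>0 .
\]
Furthermore, $0<\alpha<\theta(\rho)<\frac12$.
\end{theo}

For $\rho=0$ the number $N^*$ is concentrated around its mean \cite{TT}. Theorem \ref{thm:typ} shows that for $0<\rho<1$ the ratio $N^*/\E[N^*]$ tends to zero in probability instead.

\section{The Dependence of the Exponent on the Correlation}\label{sec:rho}

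Let $\rho<\rho'<1$. If we split off a part of $W$ and add it to the common noise, we see that $p_t$ for $\rho$ is a conditional expectation of $p_t$ for $\rho'$. By Jensen's inequality $\Lambda_\rho\le\Lambda_{\rho'}$, so $\theta$ is nonincreasing in $\rho$. Also, the upper bound on $\Lambda$ in Theorem \ref{thm:mom} gives $(1-\theta)(1-\rho+\rho\theta)\le\theta$, which can be rewritten as $\theta/(1-\theta)\ge\sqrt{1-\rho}$.

\subsection{Weak Correlation}

We show that for all $a\in(0,1)$ and $\rho\in(0,1)$,
\begin{equation}\label{weak}
0\le\Lambda(a)-\frac a2-\frac{\rho\,a(1-a)}\pi\le\rho^2 .
\end{equation}
Let $g_t(s)=\E[S_s-1\mid\tau>t]$. Denote by $\varphi_s$ the centered normal density with variance $s$ and by $\Phi$ the standard normal distribution function. Conditioned on $\{\tau>t\}$, the process $S$ has drift $\partial_x\log(2\Phi(x/\sqrt{t-s})-1)$. Hence
\[
g_t'(s)=\int_0^\infty\frac{2\varphi_{t-s}(x)\big(\varphi_s(x-1)-\varphi_s(x+1)\big)}{\P[\tau>t]}\,dx=\frac{2\varphi_t(1)}{\P[\tau>t]}\Big(2\Phi\Big(\sqrt{\tfrac1s-\tfrac1t}\,\Big)-1\Big).
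\]
The first factor on the right tends to $1$, and so
\begin{equation}\label{gt}
|g_t|^2\sim\frac2\pi\log t .
\end{equation}
Write $B=\sqrt\rho\,(S-1)+\sqrt{1-\rho}\,\widehat B$, where $\widehat B$ is a Brownian motion independent of $S$. For $F=p_t$ and $g=g_t$ we then have $\psi'(0)=\sqrt\rho\,|g_t|^2$. Now \eqref{holder} and \eqref{gt} give the lower bound in \eqref{weak}.

For the upper bound we work on a finite grid in $[0,t]$ and identify paths with their vectors of normalized increments. Let $H$ denote relative entropy with respect to the standard Gaussian measure. Let $Q$ be a law of $(B,W)$ under which the company is solvent on the grid, and let $Q_B$ be its first marginal. By the Gibbs variational principle, $\log\E[p_t^a]\ge a\,\E_Q[\log p_t]-H(Q_B)$. Also $-\log p_t$ is at most the relative entropy of the conditional law of $W$ given $B$ under $Q$. The chain rule for entropy therefore gives
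\begin{equation}\label{gibbs}
-\log\E[p_t^a]\le aH(Q)+(1-a)H(Q_B).
\end{equation}

Let $\nu$ be the law of $S-1$ conditioned on solvency, let $g$ be its mean and $H_0=H(\nu)$. Thus $e^{-H_0}$ is the probability of solvency on the grid. We choose $Q$ such that $S-1$ has law $\nu$ and $\widehat B$ is an independent standard Gaussian vector shifted by $-(1-a)\sqrt\rho\,g$. Then
\[
H(Q)=H_0+\tfrac12\rho(1-a)^2|g|^2 .
\]
The mean of $Q_B$ is $\sqrt\rho\,\big(1-(1-a)\sqrt{1-\rho}\,\big)g$, which has norm at most $\sqrt\rho\,(a+\rho)|g|$. After centering, $Q_B$ equals $\nu_v$ with $e^{-v}=\sqrt\rho$, where $(\nu_v)_{v\ge0}$ is the Ornstein--Uhlenbeck flow started from the centered version of $\nu$.

Since $\nu$ is a standard Gaussian measure conditioned on a convex set, it satisfies the Poincar\'e inequality with constant $1$ by \cite{BL}. This property is preserved by the flow. Fathi, Indrei and Ledoux \cite[Theorem 1]{FIL} proved that for a centered measure with this property, $H$ is at most one quarter of the relative Fisher information. As the Fisher information of $\nu_v$ equals $-\frac d{dv}H(\nu_v)$, we get $H(\nu_v)\le e^{-4v}H(\nu_0)\le\rho^2H_0$. Hence
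\[
H(Q_B)\le\rho^2H_0+\tfrac12\rho(a+\rho)^2|g|^2,
\]
and \eqref{gibbs} becomes
\[
-\log\E[p_t^a]\le(a+\rho^2)H_0+\tfrac12\rho\big(a(1-a)+\tfrac32\rho\big)|g|^2 .
\]
When the grid is refined, the indicators of solvency converge in $L^2$, and so do their projections on the first Wiener chaos. Thus $|g|\to|g_t|$, and also $H_0\to-\log\P[\tau>t]$. Dividing by $\log t$ and using \eqref{gt} together with $\frac12+\frac3{2\pi}<1$, we obtain the upper bound in \eqref{weak}.

At $a=\theta$, the estimate \eqref{weak} reads
\begin{equation}\label{weaktheta}
0\le\frac12-\theta-\frac{\rho\,\theta(1-\theta)}\pi\le\rho^2 .
\end{equation}
It follows first that $\theta=\frac12+O(\rho)$ and then that $\theta=\frac12-\frac\rho{4\pi}+O(\rho^2)$.

\subsection{Strong Correlation}

Put $\varepsilon=\sqrt{(1-\rho)/\rho}$ and
\[
\Lambda_\infty(\lambda)=\frac12\Big(1-\frac1{\sqrt{1+\lambda}}\Big),\qquad\lambda>0 .
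\]
We show that for all $a\in(0,1]$,
\begin{equation}\label{strong}
\Lambda_\infty(a/\varepsilon^2)\le\Lambda(a)\le\Lambda_\infty(a/\varepsilon^2)+2\varepsilon^{5/6}.
\end{equation}
The first inequality holds for all $\rho\in(0,1)$, and the second for $\varepsilon$ below an absolute constant. For a continuous path $w$ with $w_0=0$ consider the least energy
\[
I_t(w)=\inf\big\{\tfrac12|g|^2\colon1+w+g\ge0\text{ on }[0,t]\big\}.
\]

We first compute the exponential moments of $I_{\mathbf e}(B)$, where $\mathbf e$ is an independent exponential time with rate $q$. Let $\Gamma$ be the concave majorant of $-B$ on $[0,\mathbf e]$. By \cite{PU}, the lengths $\ell$ and increments $y$ of its faces form a Poisson process with intensity $e^{-q\ell}\ell^{-1}\varphi_\ell(y)\,d\ell\,dy$. Let $\chi=\min\{(\Gamma')^+,1\}$ and
\[
J=\frac12\int_0^{\mathbf e}\chi^2ds=\frac12\sum_{\text{faces}}\min\Big\{\frac{(y^+)^2}\ell,\ell\Big\},\qquad\Delta=\sum_{\text{faces}}(y-\ell)^+=\sup_{s\le\mathbf e}(-B_s-s).
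\]
If $\Delta\le1$, then $g=\int_0^\cdot\chi\,ds$ satisfies $1+g\ge\Gamma\ge-B$, so $I_{\mathbf e}(B)\le J$.

Conversely, let $g$ be any function with $1+B+g\ge0$. For $z\in(0,1)$ let $s_z$ be the length of the initial interval on which $\Gamma'>z$. Then $\Gamma(s_z)=-B_{s_z}$, and hence
\[
\int_0^{\mathbf e}\chi g'\,ds=\int_0^1g(s_z)\,dz\ge\int_0^1\Gamma(s_z)\,dz-1=\int_0^{\mathbf e}\chi\Gamma'\,ds-1\ge2J-1 .
\]
Since $\frac12|g|^2\ge\int_0^{\mathbf e}\chi g'\,ds-J$, we always have $I_{\mathbf e}(B)\ge J-1$.

Both $J$ and $\Delta$ are increasing functionals of the Poisson process, and $\P[\Delta\le1]\ge1-e^{-2}$. The Harris--FKG inequality for Poisson processes \cite[Theorem 20.4]{LP} gives
\[
(1-e^{-2})\,\E[e^{-\lambda J}]\le\E\big[e^{-\lambda I_{\mathbf e}(B)}\big]\le e^\lambda\,\E[e^{-\lambda J}].
\]
By the exponential formula,
\[
-\log\E[e^{-\lambda J}]=\int_0^\infty e^{-q\ell}\,\E\Big[1-e^{-\frac\lambda2\min\{(W_1^+)^2,\,\ell\}}\Big]\frac{d\ell}\ell .
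\]
The expectation in the integrand is $O(\ell)$ as $\ell\to0$ and tends to $\Lambda_\infty(\lambda)$ as $\ell\to\infty$. Therefore
\begin{equation}\label{laplace}
\E\big[e^{-\lambda I_{\mathbf e}(B)}\big]=q^{\Lambda_\infty(\lambda)+o(1)}\qquad\text{as }q\to0 .
\end{equation}

Now let $\lambda=a/\varepsilon^2$ and $F_t(w)=e^{-\lambda I_t(w)}$. A closed convex set at distance $d$ from the origin has Gaussian measure at most $e^{-d^2/2}$. The least energies on refining grids increase to $I_t$ by weak compactness. Hence
\[
p_t(\sqrt\rho)=\P^B\big[1+B+\varepsilon W>0\text{ on }[0,t]\big]\le e^{-I_t(B)/\varepsilon^2}.
\]
So $\E[F_{\mathbf e}(B)]\ge\P[\mathbf e\le1/q]\,m(1/(q\rho))\ge cq^{\Lambda(a)}$ for small $q$. In view of \eqref{laplace}, this is the first inequality in \eqref{strong}.

For the second inequality put $A=\varepsilon^{-1/6}$ and $\eta=\varepsilon A=\varepsilon^{5/6}$. Let $\varepsilon$ be so small that $A\ge6$ and $\delta(A)\le\eta\le1$. If $1+B-\eta h+g\ge0$ and $|W-g/\varepsilon|<1+Ah$ on $[0,t]$, then $1+\varepsilon+B+\varepsilon W>0$ there. By the Cameron--Martin formula and Jensen's inequality, shifting a symmetric set by $g/\varepsilon$ multiplies its Wiener measure by at least $e^{-|g|^2/(2\varepsilon^2)}$. So \eqref{tube} yields
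\[
p_t\big(\sqrt\rho\,(1+\varepsilon)\big)\ge c\,t^{-\eta}\,e^{-I_t(B-\eta h)/\varepsilon^2},\qquad t\ge1 .
\]
By Theorem \ref{thm:mom}, $\E[F_t(B-\eta h)]\le Ct^{\eta-\Lambda(a)}$. We remove the shift by the Cameron--Martin formula and H\"older's inequality with exponents $1+\eta$ and $1+1/\eta$. Since $F_t\le1$,
\[
\E[F_t(B)]\le\E[F_t(B-\eta h)]^{1/(1+\eta)}\,e^{\eta|h|^2/2}\le Ct^{-\omega},\qquad\omega=\frac{\Lambda(a)-\eta}{1+\eta}-\frac\eta8<1 .
\]
If $\omega>0$, integration over $t$ gives $\E[F_{\mathbf e}(B)]\le Cq^\omega$ for $q\le1$. So \eqref{laplace} shows that $\omega\le\Lambda_\infty(\lambda)$ in all cases. As $\Lambda_\infty\le\frac12$, this proves the second inequality in \eqref{strong}.

At $a=\theta$, the estimate \eqref{strong} reads
\[
(1+\theta/\varepsilon^2)^{-1/2}-4\varepsilon^{5/6}\le\theta\le(1+\theta/\varepsilon^2)^{-1/2}.
\]
The right-hand inequality gives $\theta\le\varepsilon^{2/3}$. Inserting this on the left, we find $\theta\ge(1-o(1))\,\varepsilon^{2/3}$ as $\varepsilon\to0$. The results of this section can be stated as follows.

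\begin{theo}\label{thm:rho}
The exponent $\theta$ is nonincreasing on $(0,1)$ and satisfies
\[
\frac{\sqrt{1-\rho}}{1+\sqrt{1-\rho}}\le\theta(\rho)\le\Big(\frac{1-\rho}\rho\Big)^{1/3}.
\]
Moreover,
\[
\theta(\rho)=\frac12-\frac\rho{4\pi}+O(\rho^2)\quad\text{as }\rho\to0,\qquad\qquad\theta(\rho)\sim(1-\rho)^{1/3}\quad\text{as }\rho\to1 .
\]
\end{theo}

\begin{remark}
Combining the lower bound in Theorem \ref{thm:rho} with \eqref{weaktheta} gives, for example, $0.414<\theta(\frac12)<0.461$.
\end{remark}

\section{Perfectly Positive Correlation: $\rho=1$}\label{sec:one}

Now $S^i=1+B$ for all $i$. If $n$ companies survive forever, then adding up their endowments shows that $1+B_t+t/n>0$ for all $t$. This event has probability $1-e^{-2/n}$. Hence $\P[N^u\ge n]\le2/n$ for every control, and $V(K)\le2+2\log K$.

For a lower bound, let $\tau$ again be the time at which $1+B$ reaches zero, and use the following strategy. For each $n\in\D$ with $n\le K$, split the drift equally among the companies $1,\dots,n$ during $[n^2,4n^2)$, as long as $\tau$ has not occurred. From time $\tau$ on, keep the allocation unchanged.

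The events $\{2n^2\le\tau<4n^2\}$, $n\in\D$, are disjoint and have probability at least $c/n$. On such an event the companies $1,\dots,n$ are solvent at time $\tau$, each has endowment at least $n$, and each receives drift $1/n$ forever. By the strong Markov property they all survive with conditional probability at least $1-e^{-2}$. So each $n\in\D$ with $n\le K$ contributes at least a fixed positive amount to the expected number of survivors. This proves the last result.

\begin{theo}
Let $\rho=1$. There is a constant $c>0$ such that $c\log K\le V(K)\le2+2\log K$ for all $K\ge1$.
\end{theo}

\begin{remark}
For $\rho=1$ the push-bottom rule keeps all endowments equal, so that every company receives drift $1/K$. The expected number of survivors is then $K(1-e^{-2/K})\le2$. Thus push-bottom attains the optimal order for every $\rho\in[0,1)$, by \cite{TT} and Theorem \ref{thm:main}, but not for $\rho=1$.
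\end{remark}

\end{document}
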